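\documentclass{amsproc}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Concentration of sample points]{Simultaneous concentration of sample points in a metric space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Fresen says that if a distribution on $\R$ obeys Gnedenko's tail condition, then all the points of a large i.i.d. sample are simultaneously close to deterministic positions. We determine exactly which probability measures on a separable metric space have this property, both in probability and almost surely.

Every Gaussian measure on a separable Banach space qualifies, and in dimensions $2\leq d\leq\infty$ we find the optimal rate up to universal constants. For Brownian paths it is $(\log n)^{-1/6}$. For the standard normal distribution on $\R^d$, $d\geq2$, we also find the exact constant. In these dimensions super-exponential decay is no longer enough, and the threshold for radial log-concave densities is $\exp(-|x|\log|x|)$.
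\end{abstract}

\maketitle

\section{Introduction}

Let $(X_i)_1^n$ be an i.i.d. sample of real numbers whose distribution function $F$ is continuous and strictly increasing. Gnedenko \cite{Gn} showed that the largest and smallest points concentrate precisely when, for every $r>0$,
\begin{equation}\label{gned}
\lim_{x\to\infty}\frac{1-F(x+r)}{1-F(x)}=\lim_{x\to-\infty}\frac{F(x)}{F(x+r)}=0.
\end{equation}
Fresen \cite[theorem 1]{Fr1} proved that this condition pins down the whole sample. There are $\delta_n\to0$ such that, with probability at least $1-\delta_n$, the order statistics satisfy
\begin{equation}\label{fres}
\max_{1\leq i\leq n}\bigl|X_{(i)}-F^{-1}(i/(n+1))\bigr|\leq\delta_n.
\end{equation}

The hypothesis and the proof depend on the ordering of the line, but the conclusion makes sense without it. Let $\mu$ be a Borel probability measure on a separable metric space $(S,\rho)$, and let $X=(X_i)_1^\infty$ and $Y=(Y_i)_1^\infty$ be independent i.i.d. sequences with distribution $\mu$. For sequences $x,y$ with at least $n$ terms, the bottleneck distance is
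\[
D_n(x,y)=\min_{\pi}\max_{1\leq i\leq n}\rho(x_i,y_{\pi(i)}),
\]
where $\pi$ runs over the permutations of $\{1,\dots,n\}$. On $\R$ it equals $\max_i|x_{(i)}-y_{(i)}|$. Thus (\ref{fres}) says that $D_n(X,a)$ is small for a deterministic $n$-tuple $a$.

In this paper we characterize the measures for which such tuples exist, first in probability (see theorem 1) and then almost surely (see theorem 2). No regularity of $\mu$, and no compactness or dimension condition on $S$, is assumed. We then give rates for log-concave distributions (see theorem 3) and optimal rates for Gaussian measures (see theorems 4 and 5).

The multivariate extensions of Gnedenko's law that we know of describe the region which the sample occupies. Fresen \cite{Fr2} approximates the convex hull of a log-concave sample by a floating body. Goodman \cite{Go} shows that a Gaussian sample in a Banach space stays within $o(1)$ of a dilate of the Cameron--Martin ball, and Talagrand \cite{Ta} expresses the rate of this clustering through small ball probabilities. These results do not assign a position to each point. Bottleneck matching does so, and has been studied on bounded domains in \cite{LS}, \cite{SY}, \cite{GS} and \cite{COPW}; see \cite{BL} for the line. There one can compare the sample with $\mu$ itself in the $\infty$-transportation distance, which is infinite when the support is unbounded. The integral test in theorem 2 descends from the tests for almost sure stability of maxima in \cite{BN} and \cite{RT}.

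Write $B(x,r)$ for the closed ball and put
\[
m_r(x)=\mu(B(x,r)).
\]
This is a Borel function, positive on the support of $\mu$. We consider three conditions.
\begin{itemize}
\item[(C)] The support of $\mu$ is not the union of two non-empty sets at positive distance from each other.
\item[(W)] For every $r>0$, $\mu\{m_r\leq t\}=o(t)$ as $t\to0$.
\item[(I)] For every $r>0$, $\int m_r^{-1}\,d\mu<\infty$.
\end{itemize}

\begin{theorem}
For any Borel probability measure $\mu$ on a separable metric space $S$, the following are equivalent.
\begin{itemize}
\item[(a)] There are deterministic $a^{(n)}\in S^n$ and $\delta_n\to0$ such that $D_n(X,a^{(n)})\leq\delta_n$ with probability at least $1-\delta_n$.
\item[(b)] $D_n(X,Y)\to0$ in probability.
\item[(c)] Conditions \textup{(C)} and \textup{(W)} hold.
\end{itemize}
When $S=\R$ and these hold, one may take $a^{(n)}_i=F^{-1}(i/(n+1))$, where $F^{-1}$ is the quantile function of $\mu$.
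\end{theorem}

\begin{theorem}
In the same setting, the following are equivalent.
\begin{itemize}
\item[(a)] There are deterministic $a^{(n)}\in S^n$ with $D_n(X,a^{(n)})\to0$ almost surely.
\item[(b)] $D_n(X,Y)\to0$ almost surely.
\item[(c)] Conditions \textup{(C)} and \textup{(I)} hold.
\end{itemize}
The $a^{(n)}$ may then be taken to be the initial segments of a single sequence.
\end{theorem}

For continuous strictly increasing $F$, condition (C) is automatic and (W) is equivalent to (\ref{gned}), as we check in section 3. Theorem 1 therefore contains the main theorem of \cite{Fr1}. To state rates we use the concentration function
\[
Q_n(\delta)=\sup_{a\in S^n}\Pb\{D_n(X,a)\leq\delta\}.
\]
In theorems 3 and 5, $\R^d$ carries the Euclidean norm $|\cdot|$.

\begin{theorem}
Let $\mu$ have density $e^{-V}$ on $\R^d$, where $V:\R^d\to(-\infty,\infty]$ is convex.
\begin{itemize}
\item[(i)] If $V(x)/(|x|\log|x|)\to\infty$ as $|x|\to\infty$, then \textup{(C)} and \textup{(I)} hold. If $d\geq2$ and $V$ is radial, this growth condition is necessary even for \textup{(W)}.
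\item[(ii)] Suppose that $V$ differs by a constant from $g^p$, where $p>1$ and $g\geq0$ is convex. For each $q>0$ there is $C>0$ such that, for all large $n$,
\[
Q_n\left(C\frac{\log\log n}{(\log n)^{1-1/p}}\right)\geq1-(\log n)^{-q}.
\]
\end{itemize}
\end{theorem}

Part (ii) gives for all sample points, in every dimension, the rate obtained in \cite[theorem 4]{Fr1} on the line and in \cite[theorem 2]{Fr2} for the convex hull. Part (i) shows that the problem cannot be decided by projecting onto lines. If $d\geq2$ and the density is proportional to $\exp(-|x|\log(1+|x|))$, then every one-dimensional marginal is log-concave with super-exponential tails, and so satisfies (\ref{gned}). The sample itself nevertheless fails to concentrate.

\begin{theorem}
Every centered Gaussian measure $\mu$ on a separable Banach space satisfies \textup{(C)} and \textup{(I)}. Suppose that $\mu$ is not supported on a line, and let
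\[
\sigma^2=\sup_{\|\xi\|\leq1}\int\xi^2\,d\mu,\qquad \phi(\varepsilon)=-\log\mu(B(0,\varepsilon)),
\]
where $\xi$ runs over the dual unit ball. Define $\varepsilon_n$ by
\[
\phi(\varepsilon_n)=\sigma^{-1}\varepsilon_n\sqrt{\log n}.
\]
Then $\varepsilon_n\to0$, and
\[
Q_n(99\varepsilon_n)\to1,\qquad Q_n(\varepsilon_n/8)\to0.
\]
\end{theorem}

No regularity of $\phi$ is needed. For Wiener measure on $C[0,1]$ we have $\phi(\varepsilon)\sim\pi^2/(8\varepsilon^2)$. Hence $n$ independent Brownian paths can, with high probability, be paired with $n$ functions chosen in advance so that every pair is within uniform distance $C(\log n)^{-1/6}$. No smaller order is possible.

\begin{theorem}
Let $\mu$ be the standard normal distribution on $\R^d$, $d\geq2$, and let
\[
b_n=\frac{d-1}{2}\cdot\frac{\log\log n}{\sqrt{2\log n}}.
\]
For every $\theta\in(0,1)$ we have $Q_n((1+\theta)b_n)\to1$ and $Q_n((1-\theta)b_n)\to0$. Moreover, $D_n(X,Y)/b_n\to2$ in probability.
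\end{theorem}

Penrose \cite{Pe} found that the longest nearest neighbour edge of a normal sample is asymptotic to $2b_n$. Our lower bound comes from the same isolated points, and the new part of theorem 5 is the upper bound.

The proofs compare two independent samples by means of Hall's marriage theorem, as is customary in bottleneck matching \cite{LS}. The difficulty lies with small sets of outlying points. We handle these by ranking the sample according to $m_r$, which takes over the role of the ordering of $\R$. Under (W), an outlying point of rank $k$ has at least $k$ neighbours in the other sample. Any set of $k$ points contains a point of rank at least $k$, so this one point verifies Hall's condition for the whole set, and no union bound over small sets is required. Large sets are handled with a finite partition.

The letters $c$ and $C$ denote positive constants that may depend on $\mu$ but not on $n$.

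\section{Two independent samples}

Conditioning on $Y$ gives the first of the following inequalities, and the triangle inequality for $D_n$ gives the second:
\begin{equation}\label{sym}
\Pb\{D_n(X,Y)\leq\delta\}\leq Q_n(\delta)\leq\Pb\{D_n(X,Y)\leq2\delta\}^{1/2}.
\end{equation}

Let $G_n(r)$ be the bipartite graph on two copies of $\{1,\dots,n\}$ in which $i$ on the $X$ side is joined to $j$ on the $Y$ side when $\rho(X_i,Y_j)\leq r$. A set $I$ of vertices on one side is \emph{deficient} if its neighbourhood $N(I)$ has fewer than $|I|$ elements.

\begin{lemma}
If $D_n(X,Y)>r$, then $G_n(r)$ has a deficient set of size at most $\lceil n/2\rceil$ on one of its sides.
\end{lemma}

\begin{proof}
There is no perfect matching, so Hall's theorem provides a deficient set $I$. If $|I|>\lceil n/2\rceil$, choose a set $J$ of $n-|I|+1$ vertices on the other side, outside $N(I)$. Then $|J|\leq\lceil n/2\rceil$ and $|N(J)|\leq n-|I|<|J|$.
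\end{proof}

\begin{lemma}
Let $r>0$, $t\in(0,1]$ and $\eta\in[0,1/4]$ satisfy
\begin{equation}\label{weak}
\mu\{m_r\leq u\}\leq\eta u\qquad\text{for all }u\in(0,t].
\end{equation}
Let $E_n$ be the event that $G_n(r)$ has a deficient set of size at most $tn/2$. Then
\[
\Pb(E_n)\leq8\eta+2ne^{-tn/8}.
\]
If also $\int m_r^{-1}d\mu<\infty$, then almost surely only finitely many $E_n$ occur.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat the $X$ side and double the bound. For $i\leq n$ let
\begin{align*}
K_n(i)&=|\{j\leq n:j\neq i,\ m_r(X_j)\leq m_r(X_i)\}|,\\
L_n(i)&=|\{j\leq n:\rho(X_i,Y_j)\leq r\}|.
\end{align*}
Suppose that $I$ is deficient and $|I|\leq tn/2$. Choose $i\in I$ maximizing $m_r(X_i)$. Then $L_n(i)<|I|\leq K_n(i)+1$, so one of the following holds:
\begin{align}
&m_r(X_i)>t\quad\text{and}\quad L_n(i)<tn/2,\label{bad1}\\
&m_r(X_i)\leq t\quad\text{and}\quad L_n(i)\leq K_n(i).\label{bad2}
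\end{align}
By Chernoff's inequality, the probability that (\ref{bad1}) holds for some $i\leq n$ is at most $ne^{-tn/8}$. This is summable in $n$.

For (\ref{bad2}), fix $i$ and condition on $X_i=x$, where $m=m_r(x)\in(0,t]$. By (\ref{weak}), $v=\mu\{m_r\leq m\}\leq m/4$, and hence $(1+v)(1-m/2)\leq e^{-m/4}$. It follows that $M_n=2^{K_n(i)-L_n(i)}$, $n\geq i$, is a positive supermartingale with
\[
\E M_n=(1+v)^{n-1}(1-m/2)^n\leq e^{-nm/4}.
\]
The event (\ref{bad2}) requires $M_n\geq1$. The probability that it holds for some $i\leq n$ is therefore at most
\[
n\int_{\{m_r\leq t\}}e^{-nm_r/4}\,d\mu
=n\int_0^\infty\frac n4e^{-nu/4}\,\mu\{m_r\leq\min(u,t)\}\,du\leq4\eta.
\]
This proves the first assertion.

By the maximal inequality for positive supermartingales, the probability that (\ref{bad2}) holds for some $n\geq n_0$ and some $i\leq n$ is at most
\[
\sum_{i=1}^\infty\int e^{-\max(i,n_0)m_r/4}\,d\mu
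\leq\int\Bigl(n_0+\frac4{m_r}\Bigr)e^{-n_0m_r/4}\,d\mu.
\]
The last integrand is at most $4/m_r$ and tends to zero almost everywhere as $n_0\to\infty$. Dominated convergence, together with the Borel--Cantelli lemma for (\ref{bad1}), gives the second assertion.
\end{proof}

For a Borel set $A$ let $A^r=\{x:\rho(x,A)<r\}$. With $\inf\emptyset=\infty$, define
\[
\Lambda(r,t)=\inf\{\mu(A^r)-\mu(A):t/4\leq\mu(A)\leq3/4\}.
\]

\begin{lemma}
Let $r,t,\eta$ be as in lemma 2, and let $0<s\leq\min\{t/8,\Lambda(r,t)/4\}$. Then
\[
\Pb\{D_n(X,Y)>9r\}\leq8\eta+2ne^{-tn/8}+2^{2+1/s}e^{-2ns^2}.
\]
If also $\int m_r^{-1}d\mu<\infty$, then almost surely $D_n(X,Y)\leq9r$ for all large $n$.
\end{lemma}

\begin{proof}
Choose a maximal subset of $\{m_r>s\}$ whose points are more than $2r$ apart. The balls of radius $r$ around these points are disjoint, so their number $k$ is at most $1/s$. By maximality, $\{m_r>s\}$ can be partitioned into Borel cells $S_1,\dots,S_k$ of diameter at most $4r$. The remaining cell $S_0=\{m_r\leq s\}$ has measure at most $s$.

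Let $\Omega_n$ be the event that, on every union of cells, the empirical measures of $(X_i)_1^n$ and $(Y_i)_1^n$ both differ from $\mu$ by at most $s$. There are at most $2^{k+1}$ unions, and they are closed under complementation. The one-sided Hoeffding inequality thus gives $\Pb(\Omega_n^c)\leq2^{2+1/s}e^{-2ns^2}$. By lemma 2 and the Borel--Cantelli lemma, it remains to show that $D_n(X,Y)\leq9r$ on $\Omega_n\setminus E_n$.

If this fails, lemma 1 gives a deficient set $I$ in $G_n(9r)$, say on the $X$ side, with $|I|\leq\lceil n/2\rceil$. It is also deficient in $G_n(r)$, so $|I|>tn/2$. Among $S_1,\dots,S_k$, let $A$ be the union of the cells that meet $\{X_i:i\in I\}$, and let $A'$ be the union of the cells that meet $A^r$. Every point of $A'$ is within $9r$ of some $X_i$ with $i\in I$, and $\mu(A')\geq\mu(A^r)-s$. Taking neighbourhoods in $G_n(9r)$, we obtain
\[
\mu(A^r)-2s\leq\frac{|N(I)|}{n}<\frac{|I|}{n}\leq\mu(A)+2s.
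\]
Since $|I|>tn/2$ and $|N(I)|\leq n/2$, these inequalities give $t/4\leq\mu(A)\leq3/4$. They also give $\mu(A^r)-\mu(A)<4s\leq\Lambda(r,t)$, a contradiction.
\end{proof}

\begin{lemma}
For every Borel set $A$ and every $r>0$,
\[
\Pb\{D_n(X,Y)>r\}\geq\bigl(1-e^{-n\mu(A)}\bigr)\Bigl(1-n\sup_Am_r\Bigr),
\]
where the supremum over the empty set is $0$.
\end{lemma}

\begin{proof}
With probability at least $1-e^{-n\mu(A)}$, one of $X_1,\dots,X_n$ lies in $A$. Condition on $X$ and take the first such point. The probability that one of $Y_1,\dots,Y_n$ falls within $r$ of it is at most $n\sup_Am_r$.
\end{proof}

\section{The general case}

\begin{lemma}
If \textup{(C)} holds, then $\Lambda(r,t)>0$ for all $r>0$ and $t\in(0,1]$.
\end{lemma}

\begin{proof}
Let $(z_j)$ be a dense sequence in the support, which has full measure by separability. Put $B_j=B(z_j,r/5)$, and call $j$ and $l$ adjacent if $B_j\cap B_l\neq\emptyset$. This graph is connected. Otherwise its vertices would split into two classes with no edge between them, and the two corresponding unions of the balls $B(z_j,r/10)$ would cover the support and be at distance at least $r/10$.

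Hence there is a finite connected set $J$ of indices with $\mu(\bigcup_{j\in J}B_j)>1-t/8$. Let $b=\min_{j\in J}\mu(B_j)>0$. Suppose that $t/4\leq\mu(A)\leq3/4$ and $\mu(A^r\setminus A)<b$. The set $A$ meets some $B_j$ with $j\in J$. If $l\in J$ is adjacent to $j$, then $B_l\subset A^r$, and $\mu(B_l)\geq b$ forces $A$ to meet $B_l$ too. By connectedness $A$ meets every ball indexed by $J$, so $A^r$ contains them all and $\mu(A^r)>7/8$. Therefore $\Lambda(r,t)\geq\min\{b,1/8\}$.
\end{proof}

\begin{proof}[Proof of theorem 1]
Statement (a) is equivalent to $Q_n(\delta)\to1$ for every $\delta>0$. By (\ref{sym}) it is equivalent to (b).

Assume (c), and fix $r>0$ and $\eta\in(0,1/4]$. Condition (W) provides $t$ satisfying (\ref{weak}), and lemma 5 provides an $s$ to which lemma 3 applies. Thus $\limsup_n\Pb\{D_n(X,Y)>9r\}\leq8\eta$, which proves (b).

Assume (b). Suppose that the support splits into two non-empty sets at distance greater than some $r>0$. Both are relatively open in the support, so their measures lie strictly between $0$ and $1$. If $D_n(X,Y)\leq r$, the two samples have equally many points in the first set. These counts are independent binomial variables, and the probability that they agree tends to zero. This contradiction proves (C). Next, for $t\leq1/4$ apply lemma 4 with $A=\{m_r\leq t\}$ and $n=\lfloor1/(2t)\rfloor\geq1/(4t)$. This gives
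\[
\Pb\{D_n(X,Y)>r\}\geq\frac12\left(1-\exp\left(-\frac{\mu\{m_r\leq t\}}{4t}\right)\right).
\]
Letting $t\to0$ proves (W).

Finally let $S=\R$, assume (a), and arrange $a^{(n)}$ in increasing order. We may write $X_{(i)}=F^{-1}(U_{(i)})$, where the $U_{(i)}$ are uniform order statistics. A log-concave random variable lies on each side of its mean with probability at least $1/e$ \cite[lemma 5.12]{LV}. The variable $U_{(i)}$ is log-concave with mean $i/(n+1)$. Once $\delta_n<1/e$, the event $|X_{(i)}-a_i^{(n)}|\leq\delta_n$ therefore meets both $\{X_{(i)}\leq F^{-1}(i/(n+1))\}$ and $\{X_{(i)}\geq F^{-1}(i/(n+1))\}$. Hence $|a_i^{(n)}-F^{-1}(i/(n+1))|\leq\delta_n$ for every $i$, and the quantiles satisfy (a) with $2\delta_n$ in place of $\delta_n$ for large $n$.
\end{proof}

\begin{proof}[Proof of theorem 2]
The triangle inequality shows that (a) implies (b). If (b) holds, then by Fubini's theorem almost every realization $y$ of $Y$ satisfies $D_n(X,y)\to0$ almost surely. This gives (a) and the last assertion.

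For $0<u\leq t$ we have
\begin{equation}\label{markov}
\mu\{m_r\leq u\}\leq u\int_{\{m_r\leq t\}}m_r^{-1}\,d\mu.
\end{equation}
Thus (I) implies (W), and (c) implies (b) by lemma 5 and the second part of lemma 3.

Assume (b). Condition (C) follows from theorem 1. Fix $r>0$ and let $\tau(x)=\inf\{j:\rho(x,Y_j)\leq r\}$. The event $\tau(X_n)>n$ implies $D_n(X,Y)>r$, so almost surely it occurs for only finitely many $n$. Given $Y$, these events are independent. By the second Borel--Cantelli lemma,
\[
T=\int\tau\,d\mu=1+\sum_{n\geq1}\mu\{\tau>n\}<\infty\qquad\text{almost surely}.
\]
We conclude with the truncation used in Jeulin's lemma \cite{Je}. Choose $M$ with $\Pb\{T\leq M\}\geq3/4$. For $x$ in the support, a union bound gives $\Pb\{\tau(x)\leq1/(2m_r(x))\}\leq1/2$. Consequently
\[
M\geq\E\bigl[T1_{\{T\leq M\}}\bigr]=\int\E\bigl[\tau(x)1_{\{T\leq M\}}\bigr]\,d\mu(x)\geq\int\frac{d\mu}{8m_r},
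\]
which is (I).
\end{proof}

We now check that (W) and (\ref{gned}) agree when $F$ is continuous and strictly increasing. Assume (\ref{gned}) and fix $r,K>0$. Outside some compact interval we have $m_r\geq K\min\{F,1-F\}$, and on that interval $m_r$ is bounded away from zero. So $\mu\{m_r\leq t\}\leq2t/K$ for small $t$, which gives (W). Conversely, $m_r\leq1-F(x)$ on $[x+r,\infty)$, so (W) gives $1-F(x+r)=o(1-F(x))$. The left tail is treated in the same way.

\section{Log-concave distributions}

We say that $\mu$ satisfies a \emph{Cheeger inequality} if there is $\kappa>0$ such that, for all Borel sets $A$,
\[
\liminf_{u\to0}\frac{\mu(A^u)-\mu(A)}{u}\geq\kappa\min\{\mu(A),1-\mu(A)\}.
\]
Every probability measure on $\R^d$ with a log-concave density satisfies one (\cite{KLS}, \cite{Bo}). The next lemma is valid in any separable metric space.

\begin{lemma}
Suppose that $\mu$ satisfies a Cheeger inequality. For all large $n$ and all $r\in[1/\log n,1]$,
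\[
1-Q_n(9r)\leq\frac1n+8\int_{\{m_r\leq n^{-1/8}\}}m_r^{-1}\,d\mu.
\]
\end{lemma}

\begin{proof}
Let $t=n^{-1/8}$ and $t/4\leq\mu(A)\leq3/4$. If $\mu(A^r)\leq7/8$, then the increasing function $u\mapsto\mu(A^u)$ has derivative at least $\kappa t/8$ almost everywhere on $(0,r)$. Hence $\Lambda(r,t)\geq\min\{1,\kappa rt\}/8$, and $s=n^{-1/4}$ is admissible in lemma 3 for large $n$. Let $\eta$ be the integral in the statement, which we may assume is at most $1/4$. Then (\ref{weak}) holds by (\ref{markov}). The result follows from lemma 3 and (\ref{sym}).
\end{proof}

\begin{proof}[Proof of theorem 3]
The support is convex, so (C) holds. For the upper bounds, translate $\mu$ so that $V\leq V_0<\infty$ on a ball $B(0,a)$ with $0<a\leq1$. Let $0<r\leq a$, let $V(x)<\infty$, and put $\lambda=r/(|x|+a)$. The ball $B((1-\lambda)x,\lambda a)$ lies in $B(x,r)$, and on it $V\leq(1-\lambda)V(x)+\lambda V_0$. Therefore, with $c$ independent of $r$ and $x$,
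\begin{equation}\label{cone}
m_r(x)\geq c\lambda^d\exp\bigl(-V(x)+\lambda(V(x)-V_0)\bigr).
\end{equation}

(i) Under the growth condition, (\ref{cone}) shows that $e^{-V}/m_r$ decays faster than every power of $|x|$ on $\{V<\infty\}$. By compactness, $m_r$ is bounded away from zero on bounded parts of the support. This proves (I) for $r\leq a$, and hence for all $r$.

Now let $d\geq2$ and $V(x)=v(|x|)$, and suppose that the growth condition fails. Then $v$ is finite, convex and non-decreasing, and there are $u_k\to\infty$ with $v(2u_k)\leq Cu_k\log u_k$. By convexity there is $M$ such that, for large $k$, the function $v$ is Lipschitz on $[0,u_k]$ with constant $M\log u_k$. Fix $r>0$ with $2Mr<1$. The shell $A_k=\{u_k-r\leq|x|\leq u_k\}$ has measure at least $cu_k^{d-1}e^{-v(u_k)}$. On this shell,
\[
m_r\leq t_k:=\operatorname{vol}(B(0,r))\,e^{-v(u_k-2r)}\leq Cu_k^{2Mr}e^{-v(u_k)}.
\]
Thus $t_k\to0$ and $\mu(A_k)/t_k\to\infty$, so (W) fails.

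(ii) The convex function $g$ tends to infinity and so grows at least linearly. With $L(x)=\max\{V(x),1\}$, it follows that $|x|+a\leq CL(x)^{1/p}$. Take
\[
r=K\frac{\log\log n}{(\log n)^{1-1/p}},
\]
where $K$ is chosen below. For large $n$ we have $1/\log n\leq r\leq a$. By (\ref{cone}), $m_r\geq cr^dL^{-d/p}e^{-L}$. So for large $n$, the inequality $m_r(x)\leq n^{-1/8}$ forces $V(x)\geq(\log n)/9$. Where $(\log n)/9\leq V<\infty$ we have $V-V_0\geq V/2$, and (\ref{cone}) gives
\[
e^{-V}/m_r\leq Cr^{-d}V^{d/p}\exp(-crV^{1-1/p}).
\]
For $w\geq1$ the set $\{V\leq w\}$ has volume at most $Cw^{d/p}$. Summing over the regions $2^k\leq9V/\log n<2^{k+1}$, we find
\[
\int_{\{m_r\leq n^{-1/8}\}}m_r^{-1}\,d\mu\leq C\sum_{k=0}^\infty4^{kd}(\log n)^{3d-cK2^{k(1-1/p)}},
\]
with $c$ independent of $K$. If $cK\geq3d+q+2$, the right side is $O((\log n)^{-q-1})$. Lemma 6 completes the proof.
\end{proof}

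\section{Gaussian measures}

Let $\mu$ be a centered Gaussian measure on a separable Banach space. We exclude the trivial case of a point mass and rescale so that $\sigma=1$. Let $H$ be the Cameron--Martin space, with norm $|\cdot|_H$, and let $\Phi$ be the standard normal distribution function. We use the following classical facts (see \cite{Bog} and \cite{Led}).

The support of $\mu$ is the closure of $H$. The unit ball of $H$ is compact, and the maximum of $\|\cdot\|$ on it is $\sigma=1$. If $(e_j)$ is an orthonormal basis of $H$ and $(\zeta_j)$ are independent standard normal variables, then $\sum\zeta_je_j$ converges almost surely and has distribution $\mu$. Anderson's inequality says that no translate of a ball about the origin has larger measure than the ball itself. The Cameron--Martin formula gives
\begin{equation}\label{cm}
\mu(B(h,\varepsilon))\geq\exp\bigl(-\phi(\varepsilon)-|h|_H^2/2\bigr),\qquad h\in H,
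\end{equation}
and the Gaussian isoperimetric inequality gives
\begin{equation}\label{iso}
\mu(A^u)\geq\Phi\bigl(\Phi^{-1}(\mu(A))+u\bigr).
\end{equation}
In particular $\mu$ satisfies (C) and a Cheeger inequality. Finally, $\phi$ is finite, positive, convex and decreasing on $(0,\infty)$, with $\phi(0+)=\infty$. So $\varepsilon_n$ is well defined, $\varepsilon_n\to0$ and $\phi(\varepsilon_n)\to\infty$.

We also need the symmetric property $(\tau)$. It is a form of Ball's functional Santal\'o inequality, as observed in \cite{AKM}, and is proved directly in \cite[theorem 1]{Leh}. It states that if $f:\R^k\to\R$ is even, continuous and bounded below, and $\gamma_k$ is the standard Gaussian measure, then
\[
\int e^{-f}\,d\gamma_k\int\exp\Bigl(\inf_y\bigl\{f(x+y)+|y|^2/2\bigr\}\Bigr)\,d\gamma_k(x)\leq1.
\]
For a non-empty closed symmetric set $K$, take $f=M\operatorname{dist}(\cdot,K)$ and let $M\to\infty$. This yields
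\begin{equation}\label{tau}
\gamma_k(K)\int e^{\operatorname{dist}(x,K)^2/2}\,d\gamma_k(x)\leq1.
\end{equation}
The next lemma plays the role of the estimates for enlarged balls in \cite{Ta}.

\begin{lemma}
Let $\varepsilon>0$ and $\psi(x)=\inf\{|h|_H:h\in H,\ \|x-h\|<\varepsilon\}$. Then
\begin{equation}\label{psi1}
\int e^{\psi^2/2}\,d\mu\leq e^{\phi(\varepsilon)}.
\end{equation}
Moreover, for all $\lambda\geq0$ and all $x$ in the support,
\begin{equation}\label{psi2}
m_{2\varepsilon+\lambda}(x)\geq\exp\bigl(-\phi(\varepsilon)-(\psi(x)-\lambda)_+^2/2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The function $\psi$ is upper semicontinuous, hence Borel. Let $0<\varepsilon'<\varepsilon$, $W=\sum\zeta_je_j$, $W_k=\sum_{j\leq k}\zeta_je_j$ and
\[
K_k=\Bigl\{z\in\R^k:\Bigl\|\sum_{j\leq k}z_je_j\Bigr\|\leq\varepsilon'\Bigr\}.
\]
Anderson's inequality, applied conditionally on $W-W_k$, gives $\gamma_k(K_k)\geq e^{-\phi(\varepsilon')}$. As soon as $\|W-W_k\|<\varepsilon-\varepsilon'$, we have $\psi(W)\leq\operatorname{dist}((\zeta_j)_1^k,K_k)$. By (\ref{tau}) and Fatou's lemma, $\E e^{\psi(W)^2/2}\leq e^{\phi(\varepsilon')}$. (If $H$ is finite-dimensional, simply take $k=\dim H$.) Letting $\varepsilon'\to\varepsilon$ proves (\ref{psi1}).

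Given $h\in H$ with $\|x-h\|<\varepsilon$, let $h'$ be the non-negative multiple of $h$ with $|h'|_H=(|h|_H-\lambda)_+$. Then $\|h-h'\|\leq\lambda$, so $B(h',\varepsilon)\subset B(x,2\varepsilon+\lambda)$. Apply (\ref{cm}) to $h'$ and optimize over $h$.
\end{proof}

\begin{proof}[Proof of theorem 4]
Taking $\lambda=0$ in lemma 7 gives
\[
\int m_{2\varepsilon}^{-1}\,d\mu\leq e^{2\phi(\varepsilon)}<\infty,
\]
which proves (I). From now on $n$ is large, $\varepsilon=\varepsilon_n$ and $\phi=\phi(\varepsilon_n)=\varepsilon\sqrt{\log n}$. Note that $\phi\to\infty$ and $\phi=o(\log n)$.

For the upper bound take $\lambda=9\varepsilon$ and $r=11\varepsilon$, so that $1/\log n\leq r\leq1$. Let $x$ be a point of the support with $m_r(x)\leq n^{-1/8}$. By (\ref{psi2}),
\[
(\psi(x)-\lambda)_+^2\geq\tfrac14\log n-2\phi\geq\tfrac19\log n.
\]
Consequently
\[
\tfrac12(\psi(x)-\lambda)^2\leq\tfrac12\psi(x)^2-\lambda(\psi(x)-\lambda)\leq\tfrac12\psi(x)^2-3\phi.
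\]
Using (\ref{psi2}) again and then (\ref{psi1}),
\[
\int_{\{m_r\leq n^{-1/8}\}}m_r^{-1}\,d\mu\leq e^{-2\phi}\int e^{\psi^2/2}\,d\mu\leq e^{-\phi}\to0.
\]
Lemma 6 now gives $Q_n(99\varepsilon)\to1$.

For the lower bound, choose the basis so that $\|e_1\|=1$, and choose a functional $\xi$ with $\|\xi\|=\xi(e_1)=1$. Its restriction to $H$ has norm $1$, so $\xi(e_j)=0$ for $j\geq2$. Thus $W=\sum\zeta_je_j$ splits as $\zeta_1e_1+Z$, where $\zeta_1=\xi(W)$ is independent of $Z$. Let $w=\Pb\{\|Z\|\leq\varepsilon/2\}$. Since $\mu$ is not supported on a line, some functional of $Z$ is a non-degenerate normal variable, and so $w\leq C\varepsilon$. Also $e^{-\phi}\geq\Pb\{|\zeta_1|\leq\varepsilon/2\}\,w\geq c\varepsilon w$. Together these give
\[
w\leq Ce^{-\phi/2}.
\]

Define $b$ by $n(1-\Phi(b))=e^{\phi/10}$, so that $b\to\infty$ and $b\leq\sqrt{2\log n}$. Let $A=\{\xi\geq b\}$ and $r=\varepsilon/4$. Then $n\mu(A)\to\infty$. The map $x\mapsto x-\xi(x)e_1$ has norm at most $2$. By independence and Anderson's inequality for $Z$, every $x\in A$ therefore satisfies $m_r(x)\leq(1-\Phi(b-r))w$. For large $n$ we have $1-\Phi(b-r)\leq2e^{br}(1-\Phi(b))$, and hence
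\[
n\sup_Am_r\leq C\exp\Bigl(\Bigl(\frac1{10}+\frac{\sqrt2}4-\frac12\Bigr)\phi\Bigr)\to0.
\]
By lemma 4, $\Pb\{D_n(X,Y)\leq\varepsilon/4\}\to0$. By (\ref{sym}), $Q_n(\varepsilon/8)\to0$.
\end{proof}

\section{The normal distribution}

Let $\mu$ be the standard normal distribution on $\R^d$, $d\geq2$, and let $f(u)$ be the value of its density at radius $u$. Define $R=R_n$ by $n\mu\{|x|>R\}=1$, and put
\[
\ell=2(d-1)\frac{\log R}{R}.
\]
Then $R\sim\sqrt{2\log n}$, $\ell\sim2b_n$ and $e^{R\ell}=R^{2d-2}$. Since $\mu\{|x|>u\}\asymp u^{d-2}e^{-u^2/2}$ for large $u$, we have, uniformly for $|u|\leq2\ell$,
\begin{equation}\label{tail}
n\mu\{|x|>R-u\}\asymp e^{Ru},\qquad nf(R-u)\asymp R^{2-d}e^{Ru}.
\end{equation}

\begin{lemma}
Fix $\theta\in(0,1)$. Let $R_0=R-(1+\theta)\ell$ and let $\Pi$ be the nearest point projection onto $B(0,R_0)$, applied to sequences term by term. With probability tending to $1$,
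\[
D_n(\Pi X,\Pi Y)\leq3/R.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the image of $\mu$ under $\Pi$. Since $\Pi$ is $1$-Lipschitz, $\nu$ satisfies (\ref{iso}). The Voronoi cells of a maximal $1/(2R)$-separated subset partition $B(0,R_0)$ into $k\leq CR^{2d}$ cells, each of diameter at most $1/R$ and volume at least $cR^{-d}$. By (\ref{tail}), every cell $U$ satisfies
\[
n\nu(U)\geq cR^{-d}\,nf(R_0)\geq cR^{2\theta(d-1)}\geq cR^{2\theta}.
\]
Let $\nu_n$ and $\nu_n'$ be the empirical measures of the two projected samples. By Chernoff's inequality, with probability at least $1-4k\exp(-R^\theta/3)\to1$, both differ from $\nu$ by at most $R^{\theta/2}\sqrt{\nu(U)/n}$ on every cell $U$. Assume this event. Summing over cells shows that, for large $n$, every union $U$ of cells satisfies
\begin{equation}\label{cells}
\max\{|\nu_n(U)-\nu(U)|,|\nu_n'(U)-\nu(U)|\}\leq\min\{CR^{-\theta/2}\nu(U),\,n^{-1/3}\}.
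\end{equation}

If the conclusion fails, lemma 1 gives a deficient set $I$ for the projected samples at radius $3/R$, say on the $X$ side, with $|I|\leq\lceil n/2\rceil$. Let $A$ be the union of the cells that meet $\{\Pi X_i:i\in I\}$, and let $A'$ be the union of the cells that meet $A^{1/R}$. Then
\[
\nu_n'(A')\leq|N(I)|/n<\nu_n(A).
\]
In particular $\nu_n'(A')\leq1/2$, so $\nu(A)\leq\nu(A')\leq3/4$.

If $\nu(A)\geq n^{-1/4}$, then (\ref{iso}) gives $\nu(A')-\nu(A)\geq cn^{-1/4}/R>2n^{-1/3}$. If $\nu(A)<n^{-1/4}$, then $\Phi^{-1}(\nu(A))\leq-(1/2-o(1))R$. As $(\log\Phi)'(z)\geq|z|$ for $z<0$, inequality (\ref{iso}) then gives $\nu(A')\geq e^{1/3}\nu(A)$. In both cases (\ref{cells}) implies $\nu_n'(A')\geq\nu_n(A)$ for large $n$, a contradiction.
\end{proof}

\begin{proof}[Proof of theorem 5]
Fix $\theta\in(0,1)$. Let $A=\{|x|>R-\theta\ell/2\}$ and $r=(1-\theta)\ell$. By (\ref{tail}), $n\mu(A)\to\infty$ and
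\[
n\sup_Am_r\leq C\ell^dR^{2-d}e^{(1-\theta/2)R\ell}\leq C(\log R)^dR^{-\theta(d-1)}\to0.
\]
Lemma 4 gives $\Pb\{D_n(X,Y)\leq(1-\theta)\ell\}\to0$, and (\ref{sym}) gives $Q_n((1-\theta)\ell/2)\to0$.

For the upper bound we push the outermost projected points about halfway back. On $B(0,R_0)$ define $T(0)=0$ and
\[
T(z)=z+\frac\ell2\left(1-\frac{R_0-|z|}{\theta\ell}\right)_+\frac z{|z|}.
\]
This map is Lipschitz with constant at most $C/\theta$. If $|x|\leq R_0$, then $|x-T\Pi x|\leq\ell/2$. If $R_0<|x|\leq R+\theta\ell$, then $T\Pi x$ lies on the ray through $x$ at radius $R_0+\ell/2$, so $|x-T\Pi x|\leq(1/2+2\theta)\ell$. By (\ref{tail}), all of $X_1,\dots,X_n$ lie in $B(0,R+\theta\ell)$ with probability tending to $1$. Since $R\ell\to\infty$, lemma 8 shows that with probability tending to $1$,
\[
D_n(X,T\Pi Y)\leq\Bigl(\frac12+2\theta\Bigr)\ell+\frac{3C}{\theta R}\leq\Bigl(\frac12+3\theta\Bigr)\ell.
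\]
Conditioning on $Y$ gives $Q_n((1/2+3\theta)\ell)\to1$. By (\ref{sym}) we then have $\Pb\{D_n(X,Y)\leq(1+6\theta)\ell\}\to1$. Since $\theta$ is arbitrary and $\ell\sim2b_n$, all the assertions follow.
\end{proof}

\end{document}
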